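# Calibrating Privacy Noise to Network Disagreement: Minimax Error and a Phase Transition for Accumulated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a decentralized network often hold updates that are large but close to one another. It is then attractive to scale privacy noise to their disagreement instead of a clipping threshold. We determine what such calibration can achieve for the task solved by Perturbed Push-Sum, which is to track the network average of accumulated updates. Consider $N$ nodes, $T$ rounds, and unbounded updates in $\mathbb R^d$ that lie within distance $\zeta$ of each other in each round. Every single update must be protected by $\rho$-concentrated differential privacy against an observer of the entire run. Up to logarithmic factors, the minimax mean squared error is
$$\zeta^2\min\Big\{T^2,\ \kappa+\kappa^2+T\kappa\,e^{-\Theta(N\rho)}\Big\},\qquad \kappa=\frac{d}{N\rho}.$$
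Accumulated noise therefore undergoes a phase transition at $N\rho\asymp\log T$, regardless of the dimension. Below the threshold, no protocol can remove it, however much the nodes interact or synchronize. Above the threshold, a new protocol removes it without any bound on the size of the updates.

## I. Introduction

The Perturbed Push-Sum protocol [1] lets the nodes of a directed, time-varying network track the average of their accumulated local updates, called perturbations. Its private variants usually bound each perturbation by a threshold $U$ and add noise proportional to $U$; see, for example, [2]. This is wasteful when the perturbations are large but similar. Zhou, Xue, and Chen [3] proposed a task-independent protocol whose noise is instead scaled to an estimate of the largest distance between the nodes' messages. They observed that noise from earlier rounds accumulates, and they used periodic synchronization to contain it. Their guarantee compares different nodes within one round, and the data-dependent noise scale is released unprotected, so it is not differential privacy for a node's own data. A later version of their work [4] calibrates the noise to a clipping threshold.

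Two questions raised by [3] remain. Can noise be calibrated to disagreement under the standard definition of privacy? If so, must it accumulate? To study them, we require privacy for arbitrary perturbations, but accuracy only when the perturbations of each round are within distance $\zeta$ of each other. Each node may use its own data when forming its estimate.

The first challenge is that the network cannot announce where the perturbations are. For bounded perturbations, the binary tree mechanism [5], [6] reduces the growth of the error from $\sqrt T$ to a power of $\log T$. One could privately locate a center and clip around it [7], [8]. However, a center carries about $d\log(U/\zeta)$ nats, and the network releases at most $N\rho$ nats about one round. Methods that need only logarithmically many users [9], [10] rely on a trusted curator. Modulo quantization [11]–[13] needs no center, because the receiver resolves the ambiguity with its own data. But it is decoded round by round, so adding privacy noise to it brings back the $\sqrt T$ growth.

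The second challenge is that existing lower bounds do not detect this difficulty. Those for continual counting are polylogarithmic in $T$ [14], [15]. Those for local privacy concern the number of nodes and the dimension [16], [17]. The polynomial lower bounds for two-party privacy in [18], [19] use inner-product functions, whereas our target is a plain sum.

We answer both questions. The contributions are the following.

- We construct the **D**isagreement-**C**alibrated **P**rivate **T**racking (DCPT) protocol. Its nodes privately choose a random partition of space in which their perturbations share a cell, without identifying that cell. Once $N\rho\ge216\ln T$, its mean squared error is $\zeta^2(\kappa+\kappa^2)$ up to logarithms.
- We prove that every interactive protocol has root mean squared error $\Omega(e^{-N\rho}\min\{\zeta\sqrt T,U\})$ on perturbations of norm at most $U$, where $U\ge2\zeta$. A small network must pay either for the clipping threshold or for accumulated noise.
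- We show that every term in the error of DCPT is necessary, up to logarithms and the constant in the exponent. In particular, in high dimension an unknown center turns the usual factor $\kappa$ into $\kappa^2$.

Section II sets up the model, Section III describes DCPT, Section IV gives the upper and lower bounds, and Section V concludes. The Appendix proves the dimension-dependent lower bound.

## II. Preliminaries

Throughout, $N,T\ge2$, and $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices). The letters $C$ and $c$ without a round index denote positive absolute constants, unless stated otherwise. Table I collects the main notation.

**Table I. Main symbols**

| Symbol | Description |
|---|---|
| $u_i^{(t)}\in\mathbb R^d$ | perturbation of node $i$ in round $t$ |
| $\bar s^{(t)}$ | network average $\frac1N\sum_{i}\sum_{k\le t}u_i^{(k)}$ |
| $y_i^{(t)}$ | estimate of $\bar s^{(t)}$ at node $i$ |
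| $\zeta$ | disagreement bound |
| $\rho,\ \mu=N\rho$ | privacy budget of one node, and the sum of the budgets |
| $\kappa,\ \ell$ | $d/\mu$ and $\ln(NdT)$ |
| $\Psi(a)$ | $\min\{T^2,\ \kappa+\kappa^2+T\kappa e^{-a\mu}\}$ |

### A. Network Settings

**Assumption 1.** *The union of the directed communication graphs over any $B$ consecutive time steps is strongly connected.*

Under this assumption, flooding delivers a message to all nodes within $(N-1)B$ steps. We may therefore describe protocols in terms of broadcasts, and no weight matrix is needed.

**Definition 1** (Protocol). *A protocol consists of public randomness and a finite sequence of broadcast messages from countable alphabets. Each message has a prescribed speaker $i$. It is computed from the stream $u_i=(u_i^{(t)})_{t\le T}$, the speaker's private coins, the public randomness, and the earlier messages. The transcript $\tau$ comprises the public randomness and all messages. Each node's outputs are functions of $\tau$ and its own stream.*

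Given the public randomness, the probability of a transcript factorizes as
$$\Pr[\tau\mid u]=\prod_{i=1}^N p_i(\tau\mid u_i).\tag{1}$$
Our lower bounds allow any number of messages, and they allow each node to know its whole stream in advance. They therefore cover every topology and every synchronization schedule.

Our own protocols are online. We describe them with Gaussian messages. Unbiased rounding to a sufficiently fine grid makes the alphabets countable, preserves privacy, and adds arbitrarily little error.

### B. Security Model

We use zero-concentrated differential privacy [20] against an observer of the entire transcript. Let $D_\alpha$ denote the Rényi divergence of order $\alpha$.

**Definition 2** (Privacy). *Two streams are adjacent if they differ in one round, by an arbitrary amount. A protocol is $\rho$-private if, for every node, every pair of adjacent streams of that node, every value of the public randomness, and every strategy of the other nodes, the two laws of the transcript satisfy $D_\alpha\le\alpha\rho$ for all $\alpha>1$.*

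We use three facts from [20]. Pure $\varepsilon$-differential privacy implies this property with $\rho=\varepsilon^2/2$. Adding $\mathcal N(0,\sigma^2I)$ to a vector of sensitivity $S$ costs $S^2/(2\sigma^2)$. Costs add under adaptive composition.

The next lemma is a case of concurrent composition [21], [22]. We include its short proof.

**Lemma 1.** *Suppose that the inputs $u$ and $u'$ differ in only one round, at any number of nodes. Then the transcript laws of a $\rho$-private protocol satisfy $D_\alpha\le\alpha\mu$ for all $\alpha>1$. Their Kullback–Leibler divergence is at most $\mu$.*

*Proof.* Fix the public randomness. For a message prefix $h$, consider the $(\alpha-1)$th power of the likelihood ratio, $u_i$ against $u_i'$, of node $i$'s messages after $h$. Let $V_i(h)$ be the supremum of its expectation under $u_i$ over all strategies of the other nodes. Privacy gives $V_i(\emptyset)\le e^{\alpha(\alpha-1)\rho}$.

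If node $i$ speaks after $h$, with message laws $p$ and $p'$, then
$$V_i(h)=\sum_m p(m)\big(p(m)/p'(m)\big)^{\alpha-1}V_i(hm).$$
Otherwise $V_i(h)\ge V_i(hm)$ for every message $m$. By backward induction, the expected $(\alpha-1)$th power of the full likelihood ratio after $h$ is at most $\prod_iV_i(h)$. Take $h=\emptyset$ and average over the public randomness. Letting $\alpha\downarrow1$ gives the last claim. ∎

### C. Tracking Problem

**Assumption 2** (Disagreement). *For a public number $\zeta>0$, we have $\|u_i^{(t)}-u_j^{(t)}\|\le\zeta$ for all $i,j,t$.*

Unlike [3], we measure the disagreement of the perturbations and not of the states, so that it is a property of the input alone. Assumption 2 is never used for privacy.

**Problem 1.** *Determine*
$$\mathcal E=\inf\ \sup_u\ \max_{j,t}\ \mathbb E\big\|y_j^{(t)}-\bar s^{(t)}\big\|^2,$$
*where the infimum is over $\rho$-private protocols and the supremum is over inputs satisfying Assumption 2.*

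## III. Methodology

### A. DCPT Protocol

Suppose that all nodes round their perturbations to the same nearby point. Each node can keep this point to itself and send only its small residual through the binary tree mechanism. Rounding fails when a cell boundary separates two nodes. DCPT therefore holds a private vote to find a partition whose boundaries avoid all the perturbations. If the vote fails, a correction term keeps the estimate unbiased.

The integer parameters are
$$L=\lceil4\ell\rceil,\qquad H=\lfloor\log_2T\rfloor+1,\qquad m=\min\{L,\lfloor\mu/54\rfloor\},$$
$$b=\min\big\{d,\max\{1,\lfloor\mu/(54L)\rfloor\}\big\},\qquad n=\lceil d/b\rceil .$$
The coordinates are divided into $b$ blocks of size at most $n$, and each block has $m$ votes per round. Considering the cases $\mu\ge54L$ and $\mu<54L$ separately gives
$$bm\le\mu/54,\qquad n\le1+108L\kappa.\tag{2}$$
The scale parameters are
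$$\eta=\frac1{20(L+2)},\qquad \Delta=\zeta\sqrt{\frac{2Ln}{d}},\qquad \beta=\frac{8\sqrt L\,\Delta}{\eta},\qquad R=\beta\sqrt{2Ld}.$$
In particular,
$$R^2\le CL^5n\zeta^2.\tag{3}$$

**Definition 3** (Field). *A field on $\mathbb R^{n'}$ is a Poisson process of points $p=(z_p,g_p)\in\mathbb R^{n'}\times\mathbb R$ with intensity $e^{-g}\,dz\,dg$. Each point carries an independent uniform sign $\xi_p$. The score of $p$ at $x$ is*
$$f_p(x)=g_p-\frac{\|x-z_p\|^2}{2\beta^2}.$$
*The winner at $x$ is the point with the highest score, with ties broken by a fixed rule. The margin is the difference between the two highest scores. The list consists of all points whose score is within $\eta$ of the highest.*

This is Gumbel-process sampling [23]. Rounding by correlated sampling appears in [24] and, for privacy, in [9]. The use of an exponentially distributed margin follows [25].

**Algorithm 1: DCPT**

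The public randomness of each round consists of a uniformly random orthogonal matrix $O$ and, for each block, independent fields $\Pi_1,\dots,\Pi_L$. In round $t$, node $i$ does the following.

1. Split $Ou_i^{(t)}$ into blocks. For each block, with $x_i$ denoting the node's part:
   - Select a field by Algorithm 2. Let $p_i$ and $\mathcal L_i$ be the winner and the list at $x_i$.
   - Broadcast $\xi_{p_i}+\mathcal N(0,6b/\rho)$. Let $h$ be the average of these $N$ messages.
   - Set $z_i=z_{p_i}$ and $e_i=h\sum_{p\in\mathcal L_i}\xi_p(z_p-z_i)$.
2. Concatenate the blocks and apply $O^\top$ to obtain $z_i^{(t)}$ and $e_i^{(t)}$. Let $r_i^{(t)}$ be the projection of $u_i^{(t)}-z_i^{(t)}$ onto the ball of radius $R$ around the origin.
3. For every dyadic interval $J$ ending at $t$, broadcast $\sum_{k\in J}r_i^{(k)}+\mathcal N(0,6HR^2I/\rho)$.
4. Partition $\{1,\dots,t\}$ into at most $H$ dyadic intervals. Let $\hat r^{(t)}$ be the sum of the network averages of their messages.
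5. Output as $y_i^{(t)}$ the projection of $\hat r^{(t)}+\sum_{k\le t}(z_i^{(k)}+e_i^{(k)})$ onto the ball of radius $t\zeta$ around $\sum_{k\le t}u_i^{(k)}$.

**Remark 1.** DCPT uses received messages only through their network averages. Rounds can be pipelined, so $y_i^{(t)}$ is available after a delay of at most $(m+1)(N-1)B$ steps. A node can bridge this delay with its own recent perturbations, at an additional error of at most $\zeta$ per pending round.

### B. Random Cells

**Definition 4** (Regular round). *A round is regular if the following hold for all nodes $i,j$, all blocks, and all $L$ fields.*

- *(a) Every coordinate of $O(u_i^{(t)}-u_j^{(t)})$ has absolute value at most $\zeta\sqrt{2L/d}$.*
- *(b) The list at $x_i$ has at most $L$ points. Each of the $L$ highest-scoring points at $x_i$ satisfies $\|z_p-x_i\|_\infty\le\beta\sqrt{2L}$.*
- *(c) The two highest-scoring points at $x_i$ satisfy $|f_p(x_j)-f_p(x_i)|\le\eta/4$.*

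**Lemma 2.** *At any fixed point, the margin of a field is exponential with mean one. Under Assumption 2, a round is irregular with probability at most $CN^2dL^2e^{-L}$. In a regular round, the projection in Step 2 is inactive. Moreover, for every field of that round, the nodes' margins differ by at most $\eta/2$, and every node's winner belongs to every node's list.*

*Proof.* Fix $x$. The pairs $(z_p-x,f_p(x))$ form a Poisson process with intensity $e^{-\|z\|^2/(2\beta^2)}e^{-f}\,dz\,df$. Hence the $k$th highest score is a constant minus $\ln\Gamma_k$, where $\Gamma_k$ are the arrival times of a unit-rate Poisson process. The corresponding offsets $z_p-x$ are independent $\mathcal N(0,\beta^2I)$ vectors.

The ratio $\Gamma_1/\Gamma_{k+1}$ is distributed as the minimum of $k$ independent uniform variables. Taking $k=1$ gives the law of the margin. Taking $k=L$ shows that a list has more than $L$ points with probability $(1-e^{-\eta})^L\le e^{-L}$.

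Each coordinate bound in (a) or (b) fails with probability at most $2e^{-L}$, by the spherical and Gaussian tail bounds. Given (a), the vector $v=x_j-x_i$ has norm at most $\Delta$, and
$$f_p(x_j)-f_p(x_i)=\frac{\langle z_p-x_i,v\rangle}{\beta^2}-\frac{\|v\|^2}{2\beta^2}.$$
Except with probability $2e^{-L}$, the absolute value of this expression is at most $\sqrt{2L}\,\Delta/\beta+\Delta^2/(2\beta^2)\le\eta/4$. A union bound gives the stated probability.

In a regular round, (b) bounds each residual by $R$. Applying (c) in both directions shows that the highest scores at $x_i$ and $x_j$ differ by at most $\eta/4$, and so do the second highest. This bounds the difference of the margins. It also shows that $f_{p_i}(x_j)$ is within $\eta/2$ of the highest score at $x_j$. ∎

### C. Private Field Selection

We need a field in which all margins exceed $\eta$. Algorithm 2 keeps a confirmation counter, as in noisy search [26]. Its threshold falls at every step, so that a field on which the nodes' votes differ cannot stall the search.

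**Algorithm 2: Field selection for one block**

Start with counter $q=0$ and current field $\Pi_1$. For $k=1,\dots,m$:

1. If $q=0$, make $\Pi_k$ the current field.
2. Each node broadcasts the indicator that its margin in the current field exceeds $(m+2-k)\eta$, plus $\mathcal N(0,N/36)$.
3. If the average message exceeds $1/2$, increase $q$ by one. Otherwise replace $q$ by $\max\{q-1,0\}$.

Return the current field.

**Lemma 3.** *For each block, the probability that the round is regular and some node's list in the selected field has more than one point is at most $e^{-m/4}$.*

*Proof.* Call a field *good at step $k$* if all nodes' margins exceed $(m+2-k)\eta$. A good field remains good at later steps. A field that is good at step $m+1$ has only singleton lists.

Call step $k$ *lucky* if node 1's margin in $\Pi_k$ exceeds $(m+2)\eta$ and the average vote noise at step $k$ has absolute value below $1/2$. That noise has standard deviation $1/6$. The steps are lucky independently, each with probability at least $0.99e^{-1/20}>0.9$.

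At the start of step $k$, set $\Phi_k=q$ if the current field is good at step $k$, and $\Phi_k=-q$ otherwise. Then $\Phi_1=0$, and no step decreases $\Phi$ by more than one. In a regular round, a lucky step increases $\Phi$ by at least one, as the following cases show.

- If $q=0$, the new field is good by Lemma 2, and the counter becomes one.
- If $q\ge1$ and the field is good, the counter increases.
- If $q\ge1$ and all indicators are zero, the counter decreases, so $\Phi_{k+1}\ge-q+1$.
- If $q\ge1$ and the indicators differ, Lemma 2 shows that the field is good at step $k+1$. Hence $\Phi_{k+1}\ge q-1\ge-q+1$.

Thus $\Phi_{m+1}>0$ whenever the round is regular and more than $m/2$ steps are lucky. By Hoeffding's inequality, the probability of at most $m/2$ lucky steps is at most $e^{-2(0.4)^2m}\le e^{-m/4}$. ∎

## IV. Theoretical Guarantees

### A. Security Guarantee

**Theorem 1.** *DCPT is $\rho$-private, whether or not Assumption 2 holds.*

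*Proof.* Given the public randomness and the earlier messages, each release of node $i$ is Gaussian with a fixed variance. Changing $u_i^{(t)}$ changes the means of at most $bm$ votes, $b$ signs, and $H$ interval sums. Their sensitivities are $1$, $2$, and $2R$, respectively. By (2), the total cost is at most
$$\frac{18bm}{N}+b\,\frac{2}{6b/\rho}+H\,\frac{2R^2}{6HR^2/\rho}\le\rho.\qquad∎$$

### B. Accuracy Guarantee

**Theorem 2.** *Let $0<\rho\le1/4$. Under Assumption 2, the outputs of DCPT satisfy, for all $j$ and $t$,*
$$\mathbb E\big\|y_j^{(t)}-\bar s^{(t)}\big\|^2\le C\ell^8\zeta^2\,\Psi(1/216).$$
*This remains true if the perturbations depend on the randomness of earlier rounds.*

*Proof.* The ball in Step 5 contains $\bar s^{(t)}$. The projection therefore does not increase the error, and the error never exceeds $2T\zeta$.

Let $\bar z^{(k)}=\frac1N\sum_iz_i^{(k)}$. Define $\delta^{(k)}=z_j^{(k)}+e_j^{(k)}-\bar z^{(k)}$ if round $k$ is regular, and $\delta^{(k)}=0$ otherwise. If all rounds are regular, the error before projection is $\sum_{k\le t}\delta^{(k)}$ plus the noise in $\hat r^{(t)}$. That noise has second moment at most $6H^2R^2\kappa$.

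Fix a block of round $k$. Condition on the earlier rounds, the matrix $O$, the unsigned fields, and the votes. These determine regularity, the winners, and the lists. The conditional mean of $h\xi_p$ is the fraction of nodes whose winner is $p$. In a regular round all winners lie in $\mathcal L_j$, so the conditional mean of $e_j$ is $\frac1N\sum_i(z_i-z_j)$. Hence the $\delta^{(k)}$ are martingale differences.

If $\mathcal L_j$ is a singleton, then $e_j=0$. Otherwise, in a regular round and a block of size $n'$, the sum multiplying $h$ has norm at most $2L\beta\sqrt{2Ln'}$. The conditional second moment of $h$ is at most $1+6b/\mu$. Applying Lemma 3 and summing over the blocks gives
$$\mathbb E\|\delta^{(k)}\|^2\le4L^2R^2(1+6b/\mu)e^{-m/4}.$$

By (3) and Lemma 2, the mean squared error is at most
$$C\zeta^2\Big[L^7n\kappa+TL^7n(1+6b/\mu)e^{-m/4}+T^3N^2dL^2e^{-L}\Big].$$
By (2), the first term in brackets is at most $CL^8(\kappa+\kappa^2)$. The third is at most $L^2/N\le L^2\kappa$.

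For the second term there are two cases. If $\mu\ge54L$, then $m=L$, $6b\le\mu$, and $n\le d$, so the term is at most $2L^7/N\le2L^7\kappa$. If $\mu<54L$, then $b=1$, $n(1+6/\mu)=d+6\kappa\le60L\kappa$, and $e^{-m/4}\le2e^{-\mu/216}$. The term is then at most $CL^8T\kappa e^{-\mu/216}$. ∎

### C. Necessity of Accumulated Noise

The idea of the lower bound is as follows. A node's estimate must follow each of its own inputs over long distances, because the transcript says little about where that input lies. Privacy then forces the estimate to follow the input over short distances as well. The estimate thus inherits part of the node's own deviation in every round.

Let $x_t=(c_t,v_t)$, for $t\le T$, be independent pairs, with $c_t$ independent of $v_t$ and $v_t$ square-integrable. Put $a_t=c_t+v_t$, where the addition takes place either in Euclidean space or on a torus. Node 1 receives $c_t$, and the other nodes receive a fixed function of $a_t$. Write $\mathbf c=(c_t)_t$ and $\mathbf a=(a_t)_t$. For a square-integrable estimator $G(\tau,\mathbf c)$, define
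$$Z=\sum_tv_t-G(\tau,\mathbf c),\qquad W_t=(\tau,x_1,\dots,x_{t-1},a_{t+1},\dots,a_T).$$

**Lemma 4.** *There are functions $\psi_t$ and $\chi_t$ such that the variables*
$$Z_t=v_t+\psi_t(a_t,W_t)-\chi_t(c_t,W_t)$$
*satisfy $\sum_t\mathbb E\|Z_t\|^2\le\mathbb E\|Z\|^2$. Moreover, $\mathbb E\|\psi_t\|^2\le\mathbb E\|Z\|^2$.*

*Proof.* The $\sigma$-algebras $\mathcal F_t=\sigma(\tau,x_{\le t},a_{>t})$ increase with $t$. They satisfy $\mathcal F_t=\sigma(W_t,x_t)$ and $\mathcal F_{t-1}=\sigma(W_t,a_t)$.

In (1), the factors of nodes $2,\dots,N$ are $\mathcal F_t$-measurable. The conditional law of $x_{>t}$ given $\mathcal F_t$ is therefore proportional to
$$p_1(\tau\mid\mathbf c)\prod_{k>t}\Pr(dx_k\mid a_k).$$
This law depends on $x_t$ only through $c_t$, and so does $Z-v_t$. Consequently $\mathbb E[Z\mid\mathcal F_t]=v_t-\chi_t(c_t,W_t)$ for some function $\chi_t$. Set $\psi_t=-\mathbb E[Z\mid\mathcal F_{t-1}]$. Then the $Z_t$ are the increments of the Doob martingale of $Z$, and both bounds follow. ∎

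Fix $t$. Let $P$ be the joint law of $(x_t,W_t)$, and let $P^\otimes$ be the product of its two marginals. We write $\mathbb E$ and $\mathbb E^\otimes$ for the corresponding expectations.

**Lemma 5.** *The laws $P$ and $P^\otimes$ are equivalent. For every $\lambda\ge1$, the density $w=dP/dP^\otimes$ satisfies*
$$\mathbb E^\otimes[w^{\pm\lambda}\mid x_t]\le e^{\lambda(\lambda+1)\mu}.\tag{4}$$
*Consequently, for all $f(x_t,W_t)$ and $g(x_t)$,*
$$\mathbb E^\otimes|\langle g,f\rangle|\le e^\mu\big(\mathbb E\|g\|^2\big)^{1/2}\big(\mathbb E\|f\|^2\big)^{1/2}.\tag{5}$$

*Proof.* Let $P_x$ be the law of $W_t$ given $x_t=x$, and let $Q$ be the marginal law of $W_t$. The other rounds are independent of $x_t$. Lemma 1 and data processing therefore give $D_\alpha(P_x\|P_{x'})\le\alpha\mu$ for all $x,x'$. Since $Q$ is a mixture of the laws $P_{x'}$, Jensen's inequality gives the same bound for $D_\alpha(P_x\|Q)$ and $D_\alpha(Q\|P_x)$. As $w=dP_x/dQ$, this proves (4). For (5), apply Cauchy–Schwarz to $g/\sqrt w$ and $f\sqrt w$. ∎

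**Theorem 3.** *Let $\rho>0$ and $U>\zeta$. Suppose that a $\rho$-private protocol satisfies $\mathbb E\|y_1^{(T)}-\bar s^{(T)}\|^2\le\sigma^2$ on all inputs that obey Assumption 2 and have $\|u_i^{(t)}\|\le U$. Then*
$$\sigma\ge\Big(1-\frac1N\Big)e^{-N\rho}\left(\frac1{\zeta\sqrt T}+\frac{\pi}{U-\zeta}\right)^{-1}.$$
*In particular, $\mathcal E\ge\frac14\zeta^2Te^{-2N\rho}$.*

*Proof.* Rescale so that $\zeta=1$, use a single coordinate, and put $U'=U-1$. Let $v_t$ be a uniform sign. Let $c_t$ have density
$$\nu(x)=\frac1{U'}\cos^2\frac{\pi x}{2U'},\qquad |x|\le U'.$$
Give $c_t$ to node 1 and $a_t$ to every other node. Then $\bar s^{(T)}=\sum_tc_t+(1-1/N)\sum_tv_t$. The estimator $G=(y_1^{(T)}-\sum_tc_t)/(1-1/N)$ thus satisfies $\mathbb EZ^2\le\sigma_0^2$, where $\sigma_0=\sigma/(1-1/N)$.

The function $g(a_t)=\mathbb E[v_t\mid a_t]$ satisfies
$$\mathbb Eg^2=\frac12\int\frac{(\nu(a-1)-\nu(a+1))^2}{\nu(a-1)+\nu(a+1)}\,da\le\int\Big(\sqrt{\nu(a-1)}-\sqrt{\nu(a+1)}\Big)^2da\le4\int\big((\sqrt\nu)'\big)^2=\frac{\pi^2}{U'^2}.$$

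By Lemma 4, some round $t$ has $\mathbb EZ_t^2\le\sigma_0^2/T$. Under $P^\otimes$, the variable $W_t$ is independent of $x_t$. Hence $\mathbb E^\otimes[v_t\chi_t]=0$ and $\mathbb E^\otimes[v_t\psi_t]=\mathbb E^\otimes[g\psi_t]$, where all terms are integrable by (5). It follows that
$$1=\mathbb E^\otimes[v_tZ_t]-\mathbb E^\otimes[g\psi_t]\le e^\mu\sigma_0\Big(\frac1{\sqrt T}+\frac\pi{U'}\Big).$$
Rearranging proves the first claim, and letting $U\to\infty$ proves the second. ∎

For fixed $N$, $d$, and $\rho$, the order $\min\{\zeta\sqrt T,U\}$ is attained up to logarithms by the better of DCPT and the ordinary binary tree mechanism.

### D. Minimax Error

**Theorem 4.** *For all $N,T\ge2$, $d\ge1$, and $0<\rho\le1/4$,*
$$c\,\frac{d}{d+\ell}\,\zeta^2\,\Psi(30)\ \le\ \mathcal E\ \le\ C\ell^8\,\zeta^2\,\Psi(1/216).$$

The upper bound is Theorem 2. The lower bound is proved in the Appendix. Theorems 3 and 4 immediately give the phase transition.

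**Corollary 1.** *Let $0<\rho\le1/4$.*

- *If $N\rho\le1$, then $\mathcal E$ equals $\zeta^2\min\{T^2,T\kappa\}$ up to logarithmic factors.*
- *If $N\rho\le\frac14\ln T$, then $\mathcal E\ge\frac14\zeta^2\sqrt T$, even for $d=1$.*
- *If $N\rho\ge216\ln T$, then $\mathcal E$ equals $\zeta^2\min\{T^2,\kappa+\kappa^2\}$ up to logarithmic factors.*

If a center of each round's perturbations were public, the binary tree mechanism would achieve $\zeta^2\kappa$ up to logarithms. The terms $\kappa^2$ and $T\kappa e^{-\Theta(N\rho)}$ are therefore the price of not knowing the center.

**Remark 2.** The accumulation is caused by decentralization. A trusted curator could clip the $N$ differences $\frac1N\sum_iu_i^{(t)}-u_j^{(t)}$ to norm $\zeta$ and publish their running sums through the binary tree mechanism. This gives mean squared error $O(\zeta^2Nd\log^2T/\rho)$ for every $N$.

### E. Protecting Entire Streams

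Definition 2 suits applications in which a record affects one perturbation. If a node computes later perturbations from its own estimate, as in gradient descent, a record may affect its whole stream. Let $\mathcal E^*$ be the minimax error when any two streams are adjacent. In this case a private form of modulo quantization [11]–[13] is optimal up to logarithms.

**Theorem 5.** *For $0<\rho\le1/4$,*
$$c\,\frac d{d+\ell}\,\zeta^2T^2\min\{1,\kappa\}\le\mathcal E^*\le C\ell\,\zeta^2T^2\min\{1,\kappa\}.$$

*Proof.* In each round, apply a fresh random orthogonal matrix and divide by $\zeta\sqrt{2L/d}$. Encode each coordinate $x$ by the probability vector $\phi(x)\in\mathbb R^5$ with entries
$$\phi_a(x)=\sum_{k\equiv a\ (\mathrm{mod}\ 5)}(1-|x-k|)_+ .$$
Broadcast all entries with Gaussian noise of variance $dT/\rho$. The squared sensitivity is at most $2d$, so each round costs $\rho/T$ for arbitrary inputs.

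Suppose that condition (a) of Definition 4 holds, and let $k_0$ be the integer nearest to the receiver's own coordinate. Every node's coordinate lies within $3/2$ of $k_0$, so it satisfies
$$x=k_0+\sum_{k=-2}^2k\,\phi_{(k_0+k)\bmod5}(x).$$
The receiver applies this affine formula to the averaged messages. After undoing the scaling and rotation, it obtains the average perturbation plus fresh centered noise of second moment $20L\zeta^2T\kappa$. It sums over the rounds and projects as in Step 5. Failures of (a) contribute at most $C\zeta^2/N$, which proves the upper bound.

For the lower bound, repeat the inputs of Instance 1 in the Appendix in all $T$ rounds. The privacy argument there is unchanged, and the target is multiplied by $T$. ∎

## V. Conclusion

Privacy noise can be calibrated to network disagreement under the standard definition of differential privacy. Whether it accumulates is decided by the total budget $N\rho$, with a threshold of order $\log T$. Below the threshold, no amount of interaction removes the accumulation. Above it, DCPT removes the accumulation and has the optimal dependence on the dimension, up to logarithms.

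The logarithmic factors and the constant in the exponent are not determined here. DCPT requires a known $\zeta$ for its accuracy, and we make no claim about the time needed to search a high-dimensional field. The lower bounds cover pure and concentrated privacy, but not approximate or computational privacy.

## Appendix: Proof of Theorem 4

### A. Lemmas for the Lower Bound

Let $\mathbb T=(\mathbb R/U\mathbb Z)^d$, identified with $[0,U)^d$ and equipped with the uniform probability measure. For a random vector or matrix $X$, write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

To obtain the factor $d$ in the accumulated term, we show that the transcript explains only a dimension-free amount of variance per round. The argument resembles the Hashin–Shtrikman bounds on effective conductivity [27].

We use one result from harmonic analysis. Let $\mathcal R_j$ be the Riesz transform on $\mathbb T$, with Fourier multiplier $-\mathrm i\omega_j/\|\omega\|$ for $\omega\ne0$ and zero for $\omega=0$. Then
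$$\big\|(\mathcal R_jf)_{j\le d}\big\|_4\le C\|f\|_4,\tag{6}$$
with $C$ independent of $d$ and $U$. This is due to Stein [28] on $\mathbb R^d$. The version for compact Lie groups, which include tori, is in [29].

**Lemma 6.** *Let $x$ be uniform on $\mathbb T$, let $v\sim\mathcal N(0,I_d)$ be independent of $x$, and put $a=x+v$. For $\psi,\chi\in L^{4/3}(\mathbb T;\mathbb R^d)$, the vector $r=\psi(a)-\chi(x)$ satisfies*
$$\|\langle v,r\rangle\|_{4/3}\le C\|r\|_{4/3}.$$

*Proof.* Put $p=4/3$. For each $s\in[0,1]$, the point $x+sv$ is uniform and independent of $v$. Define $\mathcal Hf(x)=\mathbb E_vf(x+v)$, and let $F=\mathcal H\psi$, which is smooth.

We have $\mathbb E[r\mid x]=(F-\chi)(x)$ and $\mathbb E[r\mid a]=(\psi-\mathcal H\chi)(a)$. Since $\mathcal H$ is a contraction,
$$\|F-\chi\|_p\le\|r\|_p,\qquad\|\psi-\mathcal HF\|_p\le2\|r\|_p.$$

Gaussian integration by parts gives $\nabla F(x)=\mathbb E[rv^\top\mid x]$. Every matrix $A$ satisfies $\mathbb E\|Av\|^4\le3\|A\|^4$. Testing $\nabla F(x)$ against matrices of norm one and using Hölder's inequality yields $\|\nabla F\|_p\le2\|r\|_p$.

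Next,
$$F(a)-F(x)=\int_0^1\nabla F(x+sv)\,v\,ds.$$
This gives $\|\mathcal HF-F\|_p\le\|F(a)-F(x)\|_p\le\|\nabla F\|_p$, and hence $\|\psi-F\|_p\le4\|r\|_p$. The quadratic form $v^\top Av$ has mean $\operatorname{tr}A$ and variance at most $2\|A\|^2$, so the same formula gives
$$\|\langle v,F(a)-F(x)\rangle\|_p\le\|\operatorname{div}F\|_p+\sqrt2\,\|\nabla F\|_p.$$

Now decompose
$$r=(\psi-F)(a)+\big(F(a)-F(x)\big)+(F-\chi)(x).$$
The first and third terms are each independent of $v$. Their inner products with $v$ therefore have $L^p$ norms at most $4\|r\|_p$ and $\|r\|_p$.

It remains to show that $\|\operatorname{div}F\|_p\le C\|\nabla F\|_p$. Apply (6) to $\sum_k\gamma_k\mathcal R_kf$, where the $\gamma_k$ are independent standard Gaussians, and average the fourth powers. Jensen's inequality and a second use of (6) give $\|(\mathcal R_j\mathcal R_kf)_{j,k}\|_4\le C\|f\|_4$. Comparing Fourier coefficients shows that
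$$\int f\operatorname{div}F=-\int\sum_{j,k}(\mathcal R_j\mathcal R_kf)\,\partial_jF_k.$$
Hölder's inequality and duality complete the proof. ∎

**Lemma 7.** *In the setting of Section IV-C, let $c_t$ be uniform on $\mathbb T$ and let $v_t\sim\mathcal N(0,I_d)$. Then every estimator satisfies*
$$\mathbb E\|Z\|^2\ge T\max\{de^{-2\mu},\ d-K\},$$
*where $K=C_1\mu e^{28\mu}$ and $C_1$ is an absolute constant.*

*Proof.* Fix $t$ and write $Z_t=v_t+r$, with $r=\psi_t-\chi_t$ as in Lemma 4. Under $P^\otimes$, the vector $v_t$ is independent of $(a_t,W_t)$, and also of $(c_t,W_t)$. Hence $\mathbb E^\otimes\langle v_t,r\rangle=0$. By (5),
$$d=\mathbb E^\otimes\langle v_t,Z_t\rangle\le e^\mu\big(d\,\mathbb E\|Z_t\|^2\big)^{1/2},$$
so $\mathbb E\|Z_t\|^2\ge de^{-2\mu}$.

For the second bound, take all $L^p$ norms under $P^\otimes$, and put $\lambda=4+\mu^{-1/2}$. We have $|w-1|\le|\ln w|\,e^{|\ln w|}$, and $y^4\le24\mu^2e^{y/\sqrt\mu}$ for $y\ge0$. Therefore
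$$(w-1)^4\le24\mu^2(w^\lambda+w^{-\lambda}).$$
Since $\lambda(\lambda+1)\mu\le50\mu+2$, (4) gives $\|w-1\|_4\le C\sqrt\mu\,e^{25\mu/2}$. Hölder's inequality and (4) also give
$$\|r\|_{4/3}\le\big(\mathbb E\|r\|^2\big)^{1/2}\big(\mathbb E^\otimes w^{-2}\big)^{1/4}\le e^{3\mu/2}\big(\mathbb E\|r\|^2\big)^{1/2}.$$

Applying Lemma 6 for each fixed value of $W_t$, we obtain
$$|\mathbb E\langle v_t,r\rangle|=\big|\mathbb E^\otimes[(w-1)\langle v_t,r\rangle]\big|\le C\|w-1\|_4\|r\|_{4/3}\le\big(K\,\mathbb E\|r\|^2\big)^{1/2}.$$
Thus
$$\mathbb E\|Z_t\|^2\ge d-2\big(K\,\mathbb E\|r\|^2\big)^{1/2}+\mathbb E\|r\|^2\ge d-K.$$
Summing over $t$ and using Lemma 4 completes the proof. ∎

The next lemma turns unexplained variance into estimation error. It is an application of the van Trees argument [30], which was used for local privacy in [31].

**Lemma 8.** *Let $\theta\sim\mathcal N(0,I_d)$. Given $\theta$, let $X_1,\dots,X_k$ be independent $\mathcal N(\theta,I_d)$ vectors with average $\bar X$. Let $Y$ be generated from them by a kernel that does not depend on $\theta$. Suppose that, for some $\gamma\in[0,1]$ and every $\theta$,*
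$$\mathbb E_\theta\big\|\bar X-\mathbb E_\theta[\bar X\mid Y]\big\|^2\ge\gamma d/k.$$
*Then every estimator $\hat X(Y)$ satisfies*
$$\mathbb E\|\hat X-\bar X\|^2\ge\frac{\gamma d}{2\,(k(1-\gamma)+1)}.$$

*Proof.* We may assume that $\hat X$ is square-integrable. Put $\hat\theta=\frac k{k+1}\hat X$ and $S=k(\bar X-\theta)-\theta$. Given $X_1,\dots,X_k$ and $Y$, the law of $\theta$ is $\mathcal N\big(\frac k{k+1}\bar X,\frac1{k+1}I\big)$. Hence
$$\mathbb E\langle\hat\theta-\theta,S\rangle=d,\qquad \mathbb E\|\hat\theta-\theta\|^2\le\frac d{k+1}+\mathbb E\|\hat X-\bar X\|^2.$$
The hypothesis gives $\mathbb E\|\mathbb E[S\mid\theta,Y]\|^2\le kd(1-\gamma)+d$. By Cauchy–Schwarz, $\mathbb E\|\hat\theta-\theta\|^2\ge d/(k(1-\gamma)+1)$. Subtract $d/(k+1)$ and use $k/(k+1)\ge1/2$. ∎

### B. Main Proof of Theorem 4

Fix a $\rho$-private protocol. We construct three random instances, each with a target $V$, and bound the error of every estimate of $V$ made by node 1. We then relate these errors to the tracking problem.

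We will use the following standard fact. If $X$ is a Gaussian vector with identity covariance, or is uniform on $\{\pm1\}^d$, then
$$\mathbb E\big\|\mathbb E[X\mid Y]-\mathbb EX\big\|^2\le2I(X;Y).\tag{7}$$
It follows from the bound $\mathbb Ee^{\langle\lambda,X-\mathbb EX\rangle}\le e^{\|\lambda\|^2/2}$ and the variational formula for relative entropy.

**Instance 1: the term $\kappa$.** This is the usual local mean estimation problem. Draw $\theta$ and $X_1,\dots,X_{N-1}$ as in Lemma 8. In round 1, give $X_i$ to node $i+1$. All other inputs are zero, and $V=\bar X$.

For fixed $\theta$, privacy gives $I(X_i;\tau)\le\rho$. By (1), the $X_i$ remain independent given $\tau$. By (7), the hypothesis of Lemma 8 therefore holds with $\gamma=1-2\rho/d\ge1/2$. The mean squared error for $V$ is at least
$$\frac{d}{4(2/\kappa+1)}\ge\frac d{12}\min\{1,\kappa\}.\tag{8}$$

**Instance 2: the term $\kappa^2$.** Assume $\kappa\ge4$ and put $T_0=\min\{T,\lfloor\kappa/4\rfloor\}$. Draw $\theta$ uniformly from $\{\pm1\}^d$. For $t\le T_0$, node 1 receives an independent uniform point $c_t\in\mathbb T$, and the other nodes receive $a_t=c_t+v_t\in\mathbb T$ with $v_t=\theta$. Later inputs are zero, and $V=T_0\theta$.

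Each of $\mathbf a$ and $\mathbf c$ is independent of $\theta$. We claim that
$$I(\theta;\tau,\mathbf c)\le I(\mathbf a;\tau\mid\mathbf c)\le I(\mathbf a;\tau)\le I(\mathbf a;\tau\mid\theta)\le\sum_{t\le T_0}I(a_t;\tau\mid a_{-t},\theta)\le T_0\mu.$$
The first inequality is data processing. The second compares internal and external information [32] and follows message by message. A message of node 1 contributes nothing to $I(\mathbf a;\tau\mid\mathbf c)$. Any other message $M$, sent after a prefix $h$, contributes
$$I(\mathbf a;M\mid\mathbf c,h)\le I(\mathbf a,\mathbf c;M\mid h)=I(\mathbf a;M\mid h).$$
The third and fourth inequalities use the independence of $\theta,a_1,\dots,a_{T_0}$. The fifth is Lemma 1, because for fixed $\theta$ a change of $a_t$ alters only round $t$.

By (7), the mean squared error for $V$ is at least
$$T_0^2(d-2T_0\mu)\ge\frac d2\min\{T,\kappa/8\}^2.\tag{9}$$

**Instance 3: the accumulated term.** Draw $\theta\sim\mathcal N(0,I_d)$. Given $\theta$, draw independent vectors $v_t\sim\mathcal N(\theta,I_d)$ for $t\le T$. Node 1 receives independent uniform points $c_t\in\mathbb T$, and the other nodes receive $c_t+v_t\in\mathbb T$. The target is $V=\sum_tv_t$.

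For fixed $\theta$, the other nodes' input is a function of $c_t+(v_t-\theta)$. Lemma 7 therefore applies to the centered vectors $v_t-\theta$. It verifies the hypothesis of Lemma 8 with $k=T$, $Y=(\tau,\mathbf c)$, and any $\gamma\in[0,\max\{e^{-2\mu},1-K/d\}]$.

If $K\le d/2$, take $\gamma=1-K/d$. The mean squared error for $V$ is then at least
$$\frac{T^2d}{4(TK/d+1)}\ge\frac d8\min\Big\{T^2,\frac{Td}K\Big\}.$$
If $K>d/2$, take $\gamma=e^{-2\mu}$. The error is then at least $\frac14Tde^{-2\mu}\ge\frac d8\cdot\frac{Td}Ke^{-2\mu}$. Since $K=C_1\mu e^{28\mu}$, in both cases the error is at least
$$c\,d\min\{T^2,\ T\kappa e^{-30\mu}\}.\tag{10}$$

**Reduction to Problem 1.** If $\kappa<4$, then $\kappa+\kappa^2\le20\min\{1,\kappa\}$. If $\kappa\ge4$, then $\kappa+\kappa^2\le2\kappa^2$. By (8)–(10), one of the three instances thus has error at least $c_*d\,\Psi(30)$, for an absolute constant $c_*>0$.

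Rescaling the inputs shows that $\mathcal E/\zeta^2$ does not depend on $\zeta$. We may therefore set $\zeta^2=A_0(d+\ell)$ and $U=e^{A_0\ell}$, where $A_0\ge12$ is an absolute constant chosen below.

Call an outcome *typical* if all the vectors $X_i$ or $v_t$ have norm at most $\zeta/2$, and no sum $c_t+v_t$ leaves $[0,U)^d$ before reduction modulo $U$. A Chernoff bound for the chi-square distribution and a union bound show that an outcome is atypical with probability at most
$$p_0=(N+T)e^{-A_0\ell/32}+2dT/U.$$
On a typical outcome, Assumption 2 holds, $\|V\|\le T\zeta$, and
$$\bar s^{(T)}-\sum_tu_1^{(t)}=\Big(1-\frac1N\Big)V.$$

Let $\sigma^2$ be the protocol's worst-case mean squared error under Assumption 2. Node 1 forms $\hat V$ by projecting $(y_1^{(T)}-\sum_tu_1^{(t)})/(1-1/N)$ onto the ball of radius $T\zeta$ around the origin. Since $\mathbb E\|V\|^4\le CT^4\zeta^4$, Cauchy–Schwarz gives
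$$c_*d\,\Psi(30)\le\mathbb E\|\hat V-V\|^2\le4\sigma^2+CT^2\zeta^2\sqrt{p_0}.$$
Because $e^\ell=NdT\ge4$, a sufficiently large absolute constant $A_0$ makes the last term at most $c_*/(2N)$. Also $\Psi(30)\ge1/N$. Hence $\sigma^2\ge c_*d\,\Psi(30)/8$, and dividing by $\zeta^2=A_0(d+\ell)$ proves the lower bound. ∎
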